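# Recovery of Signals with Impulsive Noise via the $\ell_1-\alpha\ell_2$ Dantzig Selector: Optimal Matrices and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ge and Chen proposed two $\ell_1-\alpha\ell_2$ models for impulsive noise, one with a least absolute deviation (LAD) constraint and one with a Dantzig selector (DS) constraint. The second constraint is of least squares type, and we determine how robust it can be for the best measurement matrix and tuning parameter. Let the matrix be scaled as in the $(\ell_2,\ell_1)$ restricted isometry property (RIP). First, for $s$-sparse signals in $\mathbb R^n$ and noise with $\|z\|_1\le1$, the optimal worst-case error of DS has order $1+s\sqrt{\log(n/s)/n}$. Hence DS can match LAD if and only if $s\lesssim\sqrt{n/\log n}$. Second, the optimum is attained by a spiked Gaussian matrix with $O(s\log(n/s))$ rows, without knowledge of the noise level, whereas every classical RIP matrix of this size has error $\gtrsim\sqrt{s/\log n}$. Last, we find the optimal rate under symmetric $\tau$-stable noise for $1<\tau<2$. It equals the minimax rate if and only if $s\lesssim n^{\tau/2}/(\log n)^{1-\tau/2}$. All results hold for $0\le\alpha\le1$, so they include the ordinary Dantzig selector and basis pursuit.

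## I. Introduction

Compressed sensing [1], [2] seeks a sparse or nearly sparse vector $x\in\mathbb R^n$ from data
$$b=Ax+z,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is known and $z$ is noise. The noise is called impulsive when a few of its entries are much larger than the others.

Write $\|x\|_{\alpha,1-2}=\|x\|_1-\alpha\|x\|_2$ for the penalty of [3], [4]. For impulsive noise, Li, Ge and Chen [5] proposed the $\ell_1-\alpha\ell_2$-LAD model
$$\min_y\ \|y\|_{\alpha,1-2}\quad\text{subject to}\quad\|b-Ay\|_1\le\eta_1\tag{2}$$
and the $\ell_1-\alpha\ell_2$-DS model
$$\min_y\ \|y\|_{\alpha,1-2}\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\le\eta.\tag{3}$$
For $\alpha=0$, (3) is the Dantzig selector of Candès and Tao [6]. For $\eta=0$ and $A$ of full row rank, its constraint is $Ay=b$.

Both models are analysed in [5] under the $(\ell_2,\ell_1)$-RIP [7], which requires
$$(1-\delta^{lb})\|x\|_2\le\|Ax\|_1\le(1+\delta^{ub})\|x\|_2\tag{4}$$
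for all sufficiently sparse $x$. For $s$-sparse signals, the error of (2) is $O(\eta_1)$ if $\eta_1\ge\|z\|_1$. The error bound for (3) has order $m\sqrt s\,\eta$ and requires $\eta\ge\|A^*z\|_\infty$; see [8] for further work on this model. For a Gaussian matrix and a single unit impulse, these bounds have orders $1$ and $\sqrt{s\log n}$. The experiments in [5] use only a penalized form of (2). This raises a question which, to our knowledge, has not been considered.

*Is there any measurement matrix for which the Dantzig selector is as robust to impulsive noise as LAD?*

Two lines of work are related. The first puts the robustness into the decoder, either through an $\ell_1$ loss [9], [10] or by appending an identity matrix to $A$ to absorb the outliers [11]. It does not apply to (3).

The second, which is the closest to this paper, studies $\ell_1$ minimization when the noise level is ignored or underestimated. Wojtaszczyk [12] proved that basis pursuit is still robust for Gaussian matrices, by means of the quotient property. Other ensembles are treated in [13]–[15]. These results measure the noise in $\ell_2$ or in a larger norm. For a Gaussian matrix scaled as in (4), the noise term is $\sqrt m\|z\|_2$, which exceeds $\|z\|_1$ by a factor $\sqrt m$ for a single impulse.

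Put
$$N=\frac ns,\qquad m_0=s\log N,\qquad\Lambda=\sqrt{\frac{m_0}{N}}=s\sqrt{\frac{\log(n/s)}{n}}.$$
The contributions of this paper are the following.

1. We construct $(\ell_2,\ell_1)$-RIP matrices with $O(m_0)$ rows for which the noise term of (3) is $\|z\|_1+\Lambda\|z\|_2$, even when $\eta=0$.
2. We prove that the resulting error $1+\Lambda$ on the unit $\ell_1$ ball is optimal over all matrices with this scaling, all numbers of rows and all $\eta$.
3. We show that the classical RIP excludes LAD-level robustness with $O(m_0)$ rows once $s\gg\log n$. The use of (4) in place of the classical RIP is therefore essential.
4. For symmetric $\tau$-stable noise with $1<\tau<2$, we show that the optimal error of (3) has order $m_0+m_0^{1/\tau}\Lambda$, while the minimax error has order $m_0$.

Throughout, $0\le\alpha\le1$ and logarithms are natural. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x_{-\max(s)}$ is $x$ with its $s$ largest entries in modulus set to zero. We write $A_S$ for a column submatrix, $A^*$ for the transpose, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the coordinate vectors. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $m,n,s,\alpha$ or $\eta$.

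## II. Stable Recovery via $\ell_1-\alpha\ell_2$-DS

Multiplying $A$ by a large number suppresses any noise, so the question needs a normalization. We use the upper half of (4).

**Definition 1.** A matrix $A\in\mathbb R^{m\times n}$ is *$s$-normalized* if $\|Ax\|_1\le\|x\|_2$ for all $s$-sparse $x$. For $\eta\ge0$, let
$$\mathcal E(A,\eta)=\sup\|\hat x-x\|_2,$$
where the supremum is over all $s$-sparse $x$, all $z$ with $\|z\|_1\le1$, and all minimizers $\hat x$ of (3) with $b=Ax+z$.

**Remark 1.** The parameter $\eta$ may be tuned to $A$, $s$, $\alpha$ and the noise bound, but not to the particular $x$ and $z$. Under the RIP condition of [5, Theorem 2], the corresponding error of (2) with $\eta_1=1$ is $O(1)$.

### A. Auxiliary Lemmas

**Lemma 1.** (a) For all $x,y$ and $S$,
$$0\le\|x_S\|_{\alpha,1-2}\le\|x\|_{\alpha,1-2},\qquad\big|\|x\|_{\alpha,1-2}-\|y\|_{\alpha,1-2}\big|\le\|x-y\|_1.$$
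(b) Problem (3) has a minimizer with at most $m$ nonzero entries.

*Proof.* As a function of one modulus $|x_j|$, the penalty has slope in $[0,1]$. This gives (a).

The feasible set of (3) is a polyhedron containing the least squares solutions. On each closed orthant the penalty is concave and nonnegative. A concave function that is bounded below on a nonempty polyhedron without lines attains its minimum at a vertex, so a minimizer $\hat x$ exists. Apply the same fact to the intersection of $\{y:Ay=A\hat x\}$ with an orthant containing $\hat x$. Its vertices have at most $m$ nonzero entries. ∎

The next lemma adapts the quotient argument of [12], [13] to (3). The true signal need not be feasible.

**Lemma 2.** Let $t=324s$, and suppose that $\frac12\|y\|_2\le\|Ay\|_1\le\|y\|_2$ for all $t$-sparse $y$. Then
$$\|h\|_2\le2\|Ah\|_1+\frac{\|h\|_1}{6\sqrt s}\qquad\text{for all }h\in\mathbb R^n.\tag{5}$$
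If $b=Ax+z$ and $z=Au$, then every minimizer of (3) satisfies
$$\|\hat x-x\|_2\le8\|z\|_1+48m\sqrt s\,\eta+\frac{4D}{3\sqrt s},\qquad D=2\|x_{-\max(s)}\|_1+\|u\|_1.\tag{6}$$

*Proof.* Split the indices into groups $S_0,S_1,\dots$ of size $t$, in decreasing order of $|h_j|$; the last group may be smaller. Then
$$\sum_{j\ge1}\|h_{S_j}\|_2\le\|h\|_1/\sqrt t.\tag{7}$$
Hence $\|h_{S_0}\|_2\le2\|Ah\|_1+2\|h\|_1/\sqrt t$. Adding (7) gives (5).

Now let $h=\hat x-x$. Since $x+u$ is feasible, Lemma 1(a) gives $\|\hat x\|_{\alpha,1-2}\le\|x\|_{\alpha,1-2}+\|u\|_1$, and so $\|\hat x\|_1\le\|x\|_1+\|h\|_2+\|u\|_1$. If $S$ carries the $s$ largest entries of $x$, it follows that
$$\|h\|_1\le2\|h_S\|_1+\|h\|_2+D\le3\sqrt s\|h\|_2+D.$$
Put $r=A\hat x-b=A(h-u)$. Since $Ah=z+r$, (5) yields
$$\|h\|_2\le4\|z\|_1+4\|r\|_1+\frac{D}{3\sqrt s}.\tag{8}$$
The constraint of (3) gives
$$\|r\|_1^2\le m\langle A^*r,h-u\rangle\le m\sqrt s\,\eta\Big(3\|h\|_2+\frac{2D}{\sqrt s}\Big).$$
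By the arithmetic-geometric mean inequality,
$$4\|r\|_1\le24m\sqrt s\,\eta+\frac12\|h\|_2+\frac{D}{3\sqrt s}.$$
Substituting this into (8) proves (6). ∎

We also use three known facts about Gaussian matrices.

**Lemma 3.** Let $G\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,\nu^2)$ entries.

(a) [16, Lemma 2.1] Let $0<\delta<1$, $t\le k$ and $m\ge C\delta^{-2}t\log(ek/t)$. With probability at least $1-2e^{-c\delta^2m}$, every $t$-sparse $x$ satisfies
$$\big|\|Gx\|_1-\mathbb E\|Gx\|_1\big|\le\tfrac\delta4\,\mathbb E\|Gx\|_1.$$

(b) [12], [17, Chapter 11] Let $k\ge2m$. With probability at least $1-e^{-cm}$, every $y\in\mathbb R^m$ equals $Gu$ for some $u$ with
$$\|u\|_1\le\frac{C\|y\|_2}{\nu\sqrt{\log(ek/m)}}.$$

(c) [17, Chapter 9] If $k=m$, then $\|G\|_{2\to2}\le3\nu\sqrt m$ with probability at least $1-e^{-m/2}$.

### B. Stable Recovery under $(\ell_2,\ell_1)$-RIP

Model (3) cannot append an identity matrix to $A$ as in [11]. Instead we hide one inside $A$, spreading each of its columns over many columns of a Gaussian matrix.

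Let $0<\delta\le\frac12$, $t=324s$ and $m\le n/4$. Choose disjoint sets $I_1,\dots,I_m\subset\{1,\dots,n\}$ of size $q=\lfloor n/(2m)\rfloor$, with indicator vectors $\mathbf 1_{I_i}$. Define
$$A=G+\beta\sum_{i=1}^me_i\mathbf 1_{I_i}^*,\qquad\beta=\frac{\delta}{4\sqrt t},\tag{9}$$
where $G$ has independent $\mathcal N(0,\nu^2)$ entries and $\nu=(1-\delta/2)\sqrt{\pi/2}/m$.

**Theorem 1.** *There are constants $C_0,C_1,C,c$, depending only on $\delta$, with the following property. If $N\ge C_0$ and $m=\lceil C_1m_0\rceil$, then with probability at least $1-4e^{-cm}>0$ the matrix (9) satisfies:*

*(i) $(1-\delta)\|x\|_2\le\|Ax\|_1\le\|x\|_2$ for all $t$-sparse $x$.*

*(ii) Every $z\in\mathbb R^m$ equals $Au$ for some $u$ with $\|u\|_1\le C\sqrt s\,(\|z\|_1+\Lambda\|z\|_2)$.*

*(iii) For all $x$, $z$ and $\eta\ge0$, every minimizer of (3) obeys*
$$\|\hat x-x\|_2\le C\Big(\frac{\|x_{-\max(s)}\|_1}{\sqrt s}+\|z\|_1+\Lambda\|z\|_2+m\sqrt s\,\eta\Big).\tag{10}$$

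**Remark 2.** If $s\lesssim\sqrt{n/\log n}$, then $\Lambda\lesssim1$. In this range the equality-constrained model, which has no tuning parameter, obeys the same bound as (2) with $\eta_1=\|z\|_1$.

In all ranges, $\|z\|_1+\Lambda\|z\|_2\lesssim\sqrt m\|z\|_2$. Thus the noise term in (10) is never of larger order than that of [12]. For a single impulse it is smaller by a factor of order $\min\{\sqrt m,\sqrt{n/s}\}$. The spikes increase the Euclidean column norms only by a factor $O(\sqrt{\log N})$.

## III. Lower Bounds for $\ell_1-\alpha\ell_2$-DS

We now show that the term $\Lambda$ cannot be removed. The main step is a dichotomy: if (3) tolerates single impulses too well, then it has a large error on some noiseless signal.

### A. Auxiliary Lemmas

The second inequality below is the little Grothendieck inequality [18]. We include its standard proof.

**Lemma 4.** Let $A$ be $s$-normalized and $|S|\le s$. Let $H$ be any matrix with $m$ columns $h_i$, all with $\|h_i\|_2\le\varepsilon$. Then
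$$\|A_S^*y\|_2\le\|y\|_\infty\quad(y\in\mathbb R^m),\qquad\|HA_S\|_F^2\le\frac\pi2\varepsilon^2.$$

*Proof.* The first inequality is dual to the normalization. For the second, let $g$ be a standard Gaussian vector and put $\xi_i=\|h_i\|_2\operatorname{sign}\langle h_i,g\rangle$. Then $\|\xi\|_\infty\le\varepsilon$ and $\mathbb E[g\xi^*]=\sqrt{2/\pi}\,H$. The coordinates of $g$ are orthonormal random variables, so Bessel's inequality gives
$$\varepsilon^2\ge\mathbb E\|A_S^*\xi\|_2^2\ge\|\mathbb E[g\xi^*]A_S\|_F^2=\tfrac2\pi\|HA_S\|_F^2.\qquad∎$$

Given $p$ disjoint blocks of $M$ indices each, let $\mathcal X(p,M)$ consist of the vectors that have exactly one entry $\pm1$ in each block and are zero elsewhere. It has $(2M)^p$ elements. The number of elements that differ from a given one in at most $p/2$ blocks is at most
$$2^p(2M)^{p/2}.\tag{11}$$
Each block in which $X,X'\in\mathcal X(p,M)$ differ contributes $2$ to $\|X-X'\|_1$, and $2$ or $4$ to $\|X-X'\|_2^2$.

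Step 2 of the next proof uses the entropy method of discrepancy theory [19]. Step 3 uses the quotient-space covering argument of [20].

**Lemma 5.** Let $c_0=1/1250$, $s\ge32$, $N\ge16$, $\eta\ge0$ and $\omega>0$, and let $A$ be $s$-normalized. Suppose that for every row index $i$ outside a set $\Omega$ with $|\Omega|\le c_0m_0$, there is $h_i\in\mathbb R^n$ such that
$$\|h_i\|_2\le c_0\omega\Lambda,\qquad\|A^*(\omega e_i-Ah_i)\|_\infty\le\eta.\tag{12}$$
Then there is an $s$-sparse $x$ for which every minimizer of (3) with $b=Ax$ satisfies $\|\hat x-x\|_2>c_0\omega\Lambda$.

*Proof.* Problem (3) is homogeneous in $(b,\eta)$, so we may assume $\omega=1$. Put $Q=A^*A$.

*Step 1: a decomposition of $Q$.* Let $H$ and $R$ have $i$th columns $h_i$ and $e_i-Ah_i$, respectively, for $i\notin\Omega$, and zero columns for $i\in\Omega$. Let $P_\Omega$ be the coordinate projection onto $\Omega$. Then $AH+R+P_\Omega$ is the identity.

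By (12), $A^*R=\eta Y$ for a matrix $Y$ with entries in $[-1,1]$, where we take $Y=0$ if $\eta=0$. With $T=HA$ and $B=YA$, we obtain
$$Q=QT+\eta B+A^*P_\Omega A.\tag{13}$$
Split the columns of $A$ into at most $2N$ sets of size at most $s$, and apply Lemma 4 to each set. Every entry of $B$ has modulus at most $1$, every row of $B$ has squared norm at most $2N$, and
$$\|T\|_F^2\le\pi Nc_0^2\Lambda^2=\pi c_0^2m_0\le c_0m_0/4.$$

Use the singular value decomposition to write $T=T_1+T_2$, where $T_2$ carries the singular values larger than $1/2$. Then
$$\|T_1\|_{2\to2}\le\tfrac12,\qquad\|T_1\|_F^2\le c_0m_0/4,\qquad\operatorname{rank}T_2\le c_0m_0.$$
Set $\tilde B=B(I-T_1)^{-1}$. By (13),
$$Q=\eta\tilde B+(QT_2+A^*P_\Omega A)(I-T_1)^{-1}.$$
Hence there is a subspace $V\subset\mathbb R^n$ such that
$$\operatorname{codim}V\le2c_0m_0,\qquad Qh=\eta\tilde Bh\quad(h\in V).\tag{14}$$

Every row $v$ of $\tilde B$ satisfies $\|v\|_2^2\le8N$. By Markov's inequality, there is a set $J$ of at least $n/2$ indices $l$ with $\|T_1e_l\|_2^2\le c_0\log N/(2N)$. Since $\tilde B=B+\tilde BT_1$, every row $v$ also satisfies
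$$v_l^2\le\big(1+2\sqrt{c_0\log N}\big)^2\le\log N\qquad(l\in J).\tag{15}$$

*Step 2: many sparse vectors with nearly the same image under $\tilde B$.* Let $p=\lfloor s/2\rfloor$ and $M=\lfloor N\rfloor$. Since $pM\le n/2$, we can place the blocks of $\mathcal X(p,M)$ inside $J$. Note that
$$p\ge\max\{16,s/3\},\qquad e^{m_0/30}\le(2M)^{p/10}.\tag{16}$$

Let $X$ be uniform on $\mathcal X(p,M)$ and let $v$ be a row of $\tilde B$. Then $\langle v,X\rangle$ is a sum of $p$ independent symmetric variables, whose variances sum to at most $8N/M\le9$. By (15),
$$\mathbb E\langle v,X\rangle^4\le3\cdot9^2+9\log N\le100\log N.$$
Put $\theta=50\sqrt{N/\log N}$, and let $\zeta$ be the integer nearest to $\langle v,X\rangle/\theta$, with a fixed rule for ties. Then $|\zeta|\le2|\langle v,X\rangle|/\theta$. Using $\log^3N\le2N$, we get
$$\mathbb E|\zeta|\le\mathbb E\zeta^4\le\frac{1600\log^3N}{50^4N^2}\le\frac{3200}{50^4N}.$$
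Gibbs' inequality with $\lambda=\log(50N)$ bounds the Shannon entropy of $\zeta$ by
$$\lambda\,\mathbb E|\zeta|+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|}\le\frac{3200\log(50N)}{50^4N}+\frac4{50N}\le\frac{\log N}{30N}.$$

There are $n$ rows, so the vector of all these integers has entropy at most $m_0/30$. It therefore takes some value with probability at least $e^{-m_0/30}$. By (16), there is a set $\mathcal C\subset\mathcal X(p,M)$ with
$$|\mathcal C|\ge(2M)^{0.9p},\qquad\|\tilde B(X-X')\|_\infty\le\theta\quad(X,X'\in\mathcal C).$$

*Step 3: moving a difference into $V$.* Equip $\mathbb R^n$ with the norm
$$\|w\|_\diamond=\max\Big\{\frac{\|w\|_1}{2p},\frac{\|\tilde Bw\|_\infty}{\theta}\Big\}.$$
The set $\mathcal C$ lies in a ball of radius $1$. By the volume bound, a unit ball of the quotient space $\mathbb R^n/V$ is covered by at most $33^{2c_0m_0}\le e^{m_0/30}$ balls of radius $1/16$. One of them contains the images of at least $(2M)^{0.8p}$ elements of $\mathcal C$.

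Since $2M\ge32$, the number in (11) is at most $(2M)^{0.7p}$. Hence two of these elements differ in more than $p/2$ blocks. Their difference $d$ is $s$-sparse and satisfies
$$\|d\|_{\alpha,1-2}\ge p-2\sqrt p\ge p/2,\qquad\|\tilde Bd\|_\infty\le\theta.$$
Moreover, there is $w$ with $d-w\in V$ and $\|w\|_\diamond\le1/8$. By (14),
$$\|w\|_1\le p/4,\qquad\|Q(d-w)\|_\infty\le2\theta\eta.\tag{17}$$

*Step 4: the signal.* Let $x=d/(2\theta)$, $S=\operatorname{supp}x$ and $b=Ax$. By (17), $w/(2\theta)$ is feasible for (3). Lemma 1(a) shows that every minimizer satisfies
$$\|\hat x_S\|_{\alpha,1-2}\le\|\hat x\|_{\alpha,1-2}\le\frac p{8\theta},$$
whereas $\|x\|_{\alpha,1-2}\ge p/(4\theta)$. The same lemma now gives
$$\frac p{8\theta}\le\|x-\hat x_S\|_1\le\sqrt s\,\|x-\hat x\|_2.$$
Thus $\|\hat x-x\|_2\ge\sqrt s/(24\theta)=\Lambda/1200>c_0\Lambda$. ∎

### B. Lower Bound for Arbitrary Matrices

**Theorem 2.** *Let $N\ge16$. Every $s$-normalized matrix $A$, with any number of rows, satisfies $\mathcal E(A,\eta)\ge c(1+\Lambda)$ for every $\eta\ge0$. Consequently, when $N$ exceeds an absolute constant,*
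$$\inf_{A,\eta}\mathcal E(A,\eta)\asymp1+s\sqrt{\frac{\log(n/s)}n},\tag{18}$$
*where the infimum is over all $s$-normalized matrices and all $\eta\ge0$.*

**Remark 3.** This answers the question of Section I. Model (3) can attain the $O(1)$ error of (2) exactly when $s\lesssim\sqrt{n/\log n}$. By Theorem 1, the order in (18) is unchanged if $A$ must have $O(m_0)$ rows and satisfy the two-sided property (4).

### C. Lower Bound under the Classical RIP

**Theorem 3.** *(a) Let $A\in\mathbb R^{m\times n}$ be $s$-normalized. Suppose that, for some $a>0$, we have $a\|x\|_2\le\|Ax\|_2\le\kappa a\|x\|_2$ for all $s$-sparse $x$. Then for every $\eta\ge0$,*
$$\mathcal E(A,\eta)\ge\frac1{4\kappa^2}\min\Big\{\frac s{\sqrt m},\sqrt{\frac s{\log(2n)}}\Big\}.$$

*(b) Let $A$ satisfy (i) and (ii) of Theorem 1. If a matrix $P$ satisfies $\|x\|_2\le\|PAx\|_2\le\kappa\|x\|_2$ for all $s$-sparse $x$, then $\kappa\ge c\sqrt s/(1+\Lambda)$.*

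**Remark 4.** With high probability, part (a) applies to the matrix $G$ in (9) with bounded $\kappa$. For $s\lesssim\sqrt{n/\log n}$, adding the spikes therefore lowers the optimally tuned error from at least $c\sqrt{s/\log n}$ to $O(1)$.

Cahill, Chen and Wang [21] showed that the null space property does not imply row equivalence to an RIP matrix. Since $\sqrt s/(1+\Lambda)\to\infty$ as $s,N\to\infty$, part (b) gives such a separation even under the $(\ell_2,\ell_1)$-RIP, with arbitrarily small $\delta$ and $O(m_0)$ rows.

## IV. Recovery with $S\tau S$ Noise

We turn to the symmetric $\tau$-stable ($S\tau S$) noise considered in [5]. Let $z$ have independent entries with characteristic function $u\mapsto\exp(-\gamma^\tau|u|^\tau)$. Constants may now depend on $\tau$. As in Definition 1, only an upper bound on the noise level is known.

**Definition 2.** Let $\mathcal R_\tau(A,\eta)$ be the infimum of all $\varepsilon$ with the following property: for each $s$-sparse $x$ and each $\gamma\in[0,1]$, with probability at least $3/4$, all minimizers of (3) satisfy $\|\hat x-x\|_2\le\varepsilon$. The error of any other estimator is defined in the same way.

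**Theorem 4.** *Let $1\le\tau<2$, and let $N$ exceed a sufficiently large absolute constant. With an $s$-normalized matrix, every estimator has error at least $cm_0$. For $1<\tau<2$,*
$$\inf_{A,\eta}\mathcal R_\tau(A,\eta)\asymp m_0+m_0^{1/\tau}\Lambda,\tag{19}$$
*and for Cauchy noise,*
$$m_0(1+\Lambda)\lesssim\inf_{A,\eta}\mathcal R_1(A,\eta)\lesssim m_0(\log m_0+\Lambda).\tag{20}$$
*The infima are as in Theorem 2. The upper bounds hold for the matrix of Theorem 1 with $\eta=0$.*

**Remark 5.** Let $1<\tau<2$. Then $\|z\|_1\le Cm$ with probability at least $3/4$. By [5, Theorem 2], model (2) with the matrix of Theorem 1 has error $O(m_0)$, so $m_0$ is the minimax rate. By (19), model (3) can attain this rate if and only if $N\gtrsim m_0^{2/\tau-1}$, that is,
$$s\lesssim\frac{n^{\tau/2}}{(\log n)^{1-\tau/2}}.$$

## V. Conclusions

We determined the best robustness to impulsive noise that $\ell_1-\alpha\ell_2$-DS can have. In Section II, a spiked Gaussian matrix gave it the error bound of LAD for $s\lesssim\sqrt{n/\log n}$ (Theorem 1). In Section III, we showed that this matrix has the optimal order of error both below and above that threshold (Theorem 2), and that the classical RIP obstructs such robustness (Theorem 3). In Section IV, we obtained the sharp rate under $S\tau S$ noise for $1<\tau<2$ (Theorem 4).

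Two points remain open. For Cauchy noise, the bounds (20) match when $\Lambda\gtrsim\log m_0$ and otherwise differ by at most a logarithmic factor. Also, the lower bounds involving $\Lambda$ do not cover rules that choose $\eta$ from the data.

## Appendix A. Proof of Theorem 1

Choose $C_1$ so that Lemma 3(a) applies to $G$. Let $J$ be the complement of $I_1\cup\dots\cup I_m$, so that $|J|\ge n/2$. If $C_0$ is large enough, then
$$t\le n,\qquad m\le\frac n4,\qquad q\ge\frac n{4m},\qquad\frac{|J|}m\ge\sqrt N.$$
Let $\bar G$ be the $m\times m$ matrix with columns $q^{-1/2}G\mathbf 1_{I_i}$. Its entries are independent $\mathcal N(0,\nu^2)$ variables. We work on the event where Lemma 3(a), (b) and (c) hold for $G$, $G_J$ and $\bar G$, respectively. Its probability is at least $1-4e^{-cm}$, which is positive for large $C_1$.

For $t$-sparse $x$, we have $\mathbb E\|Gx\|_1=(1-\delta/2)\|x\|_2$ and
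$$\|(A-G)x\|_1\le\beta\|x\|_1\le\tfrac\delta4\|x\|_2.$$
Together with Lemma 3(a), this proves (i).

Given $z$, put $u'=(\beta q)^{-1}\sum_iz_i\mathbf 1_{I_i}$. Then
$$Au'=z+\frac{\bar Gz}{\beta\sqrt q},\qquad\|u'\|_1=\frac{\|z\|_1}\beta\le C\sqrt s\|z\|_1.$$
Since $A_J=G_J$, Lemma 3(b) and (c) provide $u''$ supported on $J$ with $Au''=-\bar Gz/(\beta\sqrt q)$ and
$$\|u''\|_1\le C\sqrt{\frac m{\log N}}\,\frac{\|z\|_2}{\beta\sqrt q}\le C\sqrt s\sqrt{\frac{sm}n}\,\|z\|_2\le C\sqrt s\,\Lambda\|z\|_2.$$
The vector $u=u'+u''$ proves (ii). Part (iii) follows from (i), (ii) and Lemma 2. ∎

## Appendix B. Proof of Theorem 2

Take $x=e_1$ and $z=-Ae_1$. Then $\|z\|_1\le1$ and $b=0$, so $0$ is a minimizer. Hence $\mathcal E(A,\eta)\ge1$. This suffices when $s<32$, because $\Lambda\le\sqrt s$.

Let $s\ge32$, and suppose that $\mathcal E(A,\eta)\le c_0\Lambda$. For each $i$, let $h_i$ be a minimizer for the signal $0$ and the noise $e_i$. Then (12) holds with $\omega=1$ and $\Omega=\emptyset$. Lemma 5 gives a noiseless $s$-sparse signal with error larger than $c_0\Lambda$, a contradiction.

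The upper bound in (18) follows from Theorem 1 with $\delta=1/2$ and $\eta=0$. ∎

## Appendix C. Proof of Theorem 3

Fix a set $S$ of $s$ column indices.

(a) We may assume that $\varepsilon=\mathcal E(A,\eta)$ is finite. By Lemma 1(b), for the signal $0$ and the noise $e_i$ there is a minimizer $h_i$ with at most $m$ nonzero entries. It satisfies $\|h_i\|_2\le\varepsilon$. The lower RIP bound forces $m\ge s$, so $h_i$ splits into at most $2m/s$ disjointly supported $s$-sparse pieces. Hence
$$\|Ah_i\|_2\le\kappa a\sqrt{2m/s}\,\varepsilon.$$

Let $H$ have columns $h_i$, and put $R=I-AH$. The entries of $A^*R$ have modulus at most $\eta$, and
$$A_S^*A_S=A_S^*(AH)A_S+(A_S^*R)A_S.$$
Apply the second inequality of Lemma 4 to $AH$, and the first to the rows of $A_S^*R$. This gives
$$a^2\sqrt s\le\|A_S^*A_S\|_F\le\kappa^2a^2\sqrt{\pi m/s}\,\varepsilon+\sqrt s\,\eta.$$
If $\eta\le a^2/2$, then $\varepsilon\ge s/(4\kappa^2\sqrt m)$.

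Suppose that $\eta>a^2/2$. Every row of $A^*A_S$ has norm at most $\kappa^2a^2$. By the maximal inequality for Rademacher sums, some sign vector $d$ supported on $S$ satisfies
$$\|A^*Ad\|_\infty\le\kappa^2a^2\sqrt{2\log(2n)}.$$
Take $x=d/(2\kappa^2\sqrt{2\log(2n)})$ and $z=0$. Then $0$ is feasible, and hence is a minimizer. Therefore
$$\varepsilon\ge\|x\|_2\ge\frac1{4\kappa^2}\sqrt{\frac s{\log(2n)}}.$$

(b) By Theorem 1(ii), $e_i=Au_i$ with $\|u_i\|_1\le C\sqrt s(1+\Lambda)$. By (5), $\|u_i\|_2\le C(1+\Lambda)$. Using (7) with groups of size $s$, we obtain
$$\|Pe_i\|_2=\|PAu_i\|_2\le\kappa\big(\|u_i\|_2+\|u_i\|_1/\sqrt s\big)\le C\kappa(1+\Lambda).$$
Lemma 4 now gives $s\le\|PA_S\|_F^2\le C\kappa^2(1+\Lambda)^2$. ∎

## Appendix D. Proof of Theorem 4

We use two standard properties of the $S\tau S$ law with $\gamma=1$ and $\tau<2$ [22]. First,
$$c_\tau u^{-\tau}\le\mathbb P(|z_i|\ge u)\le C_\tau u^{-\tau}\qquad(u\ge1).\tag{21}$$
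Second, its density $\varphi$ is smooth and positive, with $\varphi(u)\asymp|u|^{-1-\tau}$ and $\varphi'(u)=O(|u|^{-2-\tau})$ at infinity. Hence $\log\varphi$ is Lipschitz, say with constant $L$.

*Upper bounds.* By (21), $\max_i|z_i|\le U$ with probability at least $11/12$, where $U=Cm^{1/\tau}$. Integrating (21) gives
$$\mathbb E[z_i^2;|z_i|\le U]\le CU^{2-\tau},\qquad\mathbb E[|z_i|;|z_i|\le U]\le\begin{cases}C,&\tau>1,\\C\log m,&\tau=1.\end{cases}$$
Apply Markov's inequality to both truncated sums. With probability at least $3/4$, we have $\|z\|_2\le Cm^{1/\tau}$, together with $\|z\|_1\le Cm$ for $\tau>1$ or $\|z\|_1\le Cm\log m$ for $\tau=1$. By scaling, these bounds also hold for $\gamma<1$. Now apply (10) with $\delta=1/2$ and $\eta=0$.

*Lower bound for every estimator.* Suppose that an estimator has the property in Definition 2 with some $\varepsilon>0$. Let $M=\lfloor N\rfloor$. By (11) and a greedy choice, $\mathcal X(s,M)$ contains at least
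$$(M/2)^{s/2}\ge e^{m_0/4}$$
vectors, any two of which differ in more than $s/2$ blocks. Multiply them by $2\varepsilon/\sqrt s$. The resulting signals have norm $2\varepsilon$ and mutual distances larger than $2\varepsilon$. Hence the sets $D_x$ of data on which the estimator is within $\varepsilon$ of $x$ are disjoint.

Let $\mathbb P_x$ be the law of $Ax+z$ with $\gamma=1$. Its density with respect to $\mathbb P_0$ is at most $e^{L\|Ax\|_1}\le e^{2L\varepsilon}$. Thus $\mathbb P_0(D_x)\ge\frac34e^{-2L\varepsilon}$. Summing over the signals gives $\frac34e^{m_0/4}\le e^{2L\varepsilon}$, and so
$$\varepsilon\ge\frac{m_0}{16L}.\tag{22}$$

*Lower bound for (3).* Put $\omega=(c_\tau c_0m_0)^{1/\tau}$. If $s<32$ or $\omega<1$, then $s$ is bounded, and so is $\Lambda$. In that case $m_0^{1/\tau}\Lambda\lesssim m_0$, and (22) suffices.

Otherwise, fix $\varepsilon>\mathcal R_\tau(A,\eta)$ and consider the closed, convex, symmetric set
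$$\mathcal K=\{y\in\mathbb R^m:\ \|A^*(y-Ah)\|_\infty\le\eta\text{ for some }h\text{ with }\|h\|_2\le\varepsilon\}.$$
Definition 2 with $x=0$ and $\gamma=1$ gives $\mathbb P(z\notin\mathcal K)\le1/4$. Let $\Omega=\{i:\omega e_i\notin\mathcal K\}$. We claim that $|\Omega|\le c_0m_0$.

Suppose not. By (21), with probability at least $1-e^{-1}$ some $i\in\Omega$ has $|z_i|\ge\omega$. On this event we use Lévy's reflection argument. Take the first such $i$, and obtain $z'$ from $z$ by reversing the signs of all other coordinates. The index $i$ depends only on the moduli of the entries, so this map preserves both the event and the probability measure. Since
$$\frac{z+z'}2=z_ie_i\notin\mathcal K,$$
at least one of $z,z'$ lies outside $\mathcal K$. Hence $\mathbb P(z\notin\mathcal K)\ge(1-e^{-1})/2>1/4$, a contradiction. This proves the claim.

If $\varepsilon\le c_0\omega\Lambda$, then (12) holds for every $i\notin\Omega$. Lemma 5 gives a noiseless signal with error larger than $\varepsilon$, contrary to Definition 2 with $\gamma=0$. Therefore
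$$\mathcal R_\tau(A,\eta)\ge c_0\omega\Lambda\ge c\,m_0^{1/\tau}\Lambda.$$
Together with (22), this proves the lower bounds in (19) and (20). ∎
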